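# Optimal designs for linear regression driven by a Gaussian sheet and observed with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression with smooth regressors, driven by a Gaussian random field, is measured with independent errors at $n$ sites of a compact domain $G\subset\mathbb R^d$, $d\ge2$. We determine the sharp asymptotics of the smallest loss of Fisher information relative to error-free observation of all of $G$. The driving field has integer order $m$: it is a Wiener or Ornstein–Uhlenbeck sheet ($m=d$), or a separable or isotropic Matérn field of Markov type. The domain is Lipschitz and piecewise smooth. For sheets and separable fields, almost no tangent plane may contain a coordinate direction, and we impose a further condition that all convex domains satisfy. The smallest loss is $(C+o(1))n^{-1/(2m-1)}$, where $C$ is given by a boundary integral. If $C>0$, every asymptotically optimal design concentrates on discrete layers along the boundary, at depths of order $n^{-1/(2m-1)}$. There are two layers for $m=2$ and infinitely many for $m\ge3$. We compute them for $m=2$ and $m=3$.

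## 1. Introduction

Wiener and Ornstein–Uhlenbeck sheets, together with the Matérn fields, are standard models for spatially correlated errors. For the regression
$$Z(x)=\theta^\top g(x)+U(x),\qquad x\in G,\tag{1.1}$$
driven by a planar sheet $U$, the maximum likelihood estimator (MLE) of $\theta$ can often be written down. Baran, Pap and van Zuijlen (2003) did this for rectangles, and Baran and Sikolya (2011) for domains bounded by four monotone arcs.

On a curved domain the MLE contains integrals along the boundary of derivatives of $Z$ transversal to it. An instrument reports no such derivatives. It returns finitely many values
$$Y_j=Z(x_j)+\tau(x_j)\eta_j,\qquad j=1,\dots,n,\tag{1.2}$$
where the $\eta_j$ are independent standard normal variables, independent of $U$. How much of the information in (1.1) can be recovered from (1.2), and where should the sites $x_j$ be placed?

For error-free measurements on an interval, Sacks and Ylvisaker (1966) found the sharp loss and the limiting design density; see also Dette, Pepelyshev and Zhigljavsky (2016). Ylvisaker (1975) raised the problem for random fields, and Woźniakowski (1991) obtained the optimal order for the related integration problem on a cube. Benhenni and Su (2016) treat spatial averages of locally isotropic fields. For Ornstein–Uhlenbeck sheets, optimal designs have been found among monotonic sets (Baran and Stehlík, 2015) and among grids (Baran, 2017). Pázman, Hainy and Müller (2022) give a numerical convex relaxation, and Ritter (1996) gives orders for differentiating a process on an interval from noisy values. We know of no sharp constant or limiting design for the model (1.2) with $d\ge2$.

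Under the conditions of Section 2 we obtain both, optimizing over all $n$-point designs. When the constant is positive, the answer differs from that of Sacks and Ylvisaker: asymptotically all sites approach the boundary and split into layers there. For a planar sheet, half of the sites lie along the boundary and half along one nearby curve. For a three-parameter sheet there are infinitely many layers, and the gaps after the first grow by the factor $q>1$ with $q+q^{-1}=1+\sqrt3$. Regular grids do not attain the optimal rate.

Several ingredients have predecessors. Our convex duality is of the type used by Elfving (1952) and Spruill (1984). The gain of half a derivative by translations follows Savaré (1998), and rescaling to a model extremal problem is in the spirit of Donoho and Low (1992). The model problem is a Landau–Kolmogorov problem on the half-line, whose case $m=2$ is known (see Arestov, 1996). Self-similar extremals go back to Fuller (1963).

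The results are stated in Section 2 and illustrated in Section 3. All proofs are collected in the Appendix.

## 2. Models and designs

Let $d\ge2$, and let $U$ be a centred stationary Gaussian field on $\mathbb R^d$ with known spectral density $(2\pi)^{-d}/P(\xi)$ of one of the following two types.

**(S)** $P(\xi)=\prod_{j=1}^m(\alpha_j^2+\xi_{i_j}^2)$, where $\alpha_j>0$ and each of $1,\dots,d$ occurs among the indices $i_j$. The case $m=d$ is the Ornstein–Uhlenbeck sheet, and repeated factors give the separable Matérn fields of half-integer smoothness. Put $D=\prod_j(\alpha_j+e_{i_j}\partial_{i_j})$, with any signs $e\in\{\pm1\}^d$.

**(I)** $P(\xi)=(\alpha^2+|\xi|^2)^m$, where $\alpha>0$ and $m>d/2$ is an integer. This is the isotropic Matérn field of smoothness $m-d/2$. Put $D=(\alpha^2-\Delta)^{m/2}$ for even $m$, and $D=(\alpha,\nabla)(\alpha^2-\Delta)^{(m-1)/2}$ for odd $m$.

In both cases $m\ge2$, and the reproducing kernel Hilbert space $\mathcal H$ of $U$ has the norm $\|u\|=\|Du\|_{L^2}$. We write $D_0(\partial)$ for the part of $D$ of order $m$.

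Let $g\in C_c^\infty(\mathbb R^d,\mathbb R^p)$, and let $\tau$ be continuous and positive on the compact set $G$. Denote by $\hat g_k$ the element of $\mathcal H$ of least norm that agrees with $g_k$ on $G$. The Fisher information in (1.1) is
$$A=A(G)=\big(\langle\hat g_k,\hat g_l\rangle\big)_{k,l=1}^p$$
(Parzen, 1961). For a design $T=(x_1,\dots,x_n)\in G^n$, let $A_T$ be the Fisher information in (1.2). Given a positive semidefinite matrix $M$, we minimize the loss
$$L(T)=\operatorname{tr}M(A-A_T).$$

Let $\nu$ be the outer unit normal and $S$ the surface measure of $\partial G$, and put $\omega=|D_0(\nu)|$. Thus $\omega=\prod_j|\nu_{i_j}|$ in case (S), and $\omega=1$ in case (I). Write $E^h$ for the closed $h$-neighbourhood of a set $E$. We use two conditions.

**(G)** $G$ is the closure of a bounded open set with Lipschitz boundary. There is a relatively open set $\Gamma\subset\partial G$ of full surface measure on which the boundary is $C^\infty$ and $\omega>0$.

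**(R)** $\operatorname{tr}\big(A(G^h)-A(G)\big)=O(h)$ as $h\downarrow0$.

By a *four-arc domain* we mean a domain of Baran and Sikolya (2011), that is, a planar Jordan domain whose leftmost, lowest, rightmost and highest points are joined by strictly monotone arcs.

**Proposition 2.1.** *Condition (R) holds*

*(a) in case (I), for every Lipschitz domain;*

*(b) in case (S), if $G$ is star-shaped with respect to a ball, possibly after smooth changes of the individual coordinates, and so for every convex body;*

*(c) for the planar Ornstein–Uhlenbeck sheet, on every four-arc domain;*

*(d) in both cases, for $G=E^s$ with any compact $E$ and almost every $s>0$.*

The regressors enter the answer through a single function on the boundary.

**Proposition 2.2.** *Under (G), the function $F=D\hat g$ has traces $F^+$ from inside and $F^-$ from outside in $L^2_{\rm loc}(\Gamma)$. The $\mathbb R^p$-valued function*
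$$J=\omega^{-1}D_0(\nu)\cdot(F^+-F^-)$$
*does not depend on the signs chosen in $D$. In case (I), $J$ is smooth and equals the exterior value of $\partial_\nu^m(g-\hat g)$.*

*In case (S), suppose that for each $z\in\Gamma$ the open orthant with vertex $z$ containing $z+\nu(z)$ misses $G$. This holds for convex and four-arc domains. Then*
$$J=\prod_{j=1}^m\big(\alpha_j+\operatorname{sgn}(\nu_{i_j})\,\partial_{i_j}\big)g.\tag{2.1}$$

The layers are determined by a one-dimensional problem that depends only on $m$. Let $\mathcal C$ be the space of bounded functions $\psi$ on $[0,\infty)$ with $\psi^{(m)}\in L^2$, and put
$$Q(\psi)=2\psi^{(m-1)}(0)-\int_0^\infty\psi^{(m)}(t)^2\,dt,\qquad \kappa_m=\frac1{2m}\sup_{\psi\in\mathcal C,\ |\psi|\le1}Q(\psi).$$

**Theorem 2.3.** *For $m\ge2$ the supremum is positive and is attained at a unique $\phi$. There are points $0\le t_0<t_1<\cdots$ with $|\phi(t_j)|=1$, and weights $w_j>0$ with sum $1$, such that*
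$$\psi^{(m-1)}(0)-\int_0^\infty\phi^{(m)}\psi^{(m)}\,dt=\kappa_m\sum_jw_j\,\phi(t_j)\,\psi(t_j),\qquad\psi\in\mathcal C.\tag{2.2}$$

*(a) For $m=2$ there are two points, $t_0=0$ and $t_1=2\sqrt3$, with $w_0=w_1=1/2$, and $\kappa_2=1/\sqrt3$.*

*(b) For $m\ge3$ there are infinitely many points, and $t_j\to\infty$.*

*(c) For $m=3$, let $q=2.2966\ldots$ solve $q+q^{-1}=1+\sqrt3$. Then $t_{j+1}-t_j=q(t_j-t_{j-1})$ and $w_{j+1}=q^{-5}w_j$ for $j\ge2$. Numerically,*
$$\kappa_3\approx0.4857,\qquad(t_0,t_1,t_2)\approx(0,\,1.73,\,6.99),\qquad(w_0,w_1,w_2)\approx(0.37,\,0.50,\,0.13).$$

Write $|J|_M=(J^\top MJ)^{1/2}$ and define
$$\Lambda=\int_\Gamma|J|_M^{2-1/m}(\tau\omega)^{1/m}\,dS,\qquad\beta_*=(\kappa_m\Lambda)^{m/(2m-1)},\qquad\ell=\Big(\frac{\beta_*\tau\omega}{|J|_M}\Big)^{1/m},\tag{2.3}$$
where $\ell$ is defined on $\{|J|_M>0\}$. Put $\varepsilon=n^{-1/(2m-1)}$. For $x\in G$, let $z(x)$ be a nearest point of $\partial G$. The following theorem is our main result.

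**Theorem 2.4.** *Let $U$ be of type (S) or (I), and assume (G) and (R).*

*(i) We have $\Lambda<\infty$ and*
$$\lim_{n\to\infty}n^{1/(2m-1)}\min_{T\in G^n}L(T)=(2m-1)(\kappa_m\Lambda)^{2m/(2m-1)}.\tag{2.4}$$

*(ii) Let $\Lambda>0$, and let $T_n\in G^n$ be asymptotically optimal, that is, $L(T_n)/\min_{G^n}L\to1$. Then the empirical distribution of the pairs*
$$\big(z(x),\ \operatorname{dist}(x,\partial G)/\varepsilon\big),\qquad x\in T_n,$$
*converges weakly to*
$$\xi_*(dz,dt)=\Lambda^{-1}|J|_M^{2-1/m}(\tau\omega)^{1/m}\,S(dz)\sum_jw_j\,\delta_{\ell(z)t_j}(dt).\tag{2.5}$$

*(iii) If $\Lambda>0$ and $J$ and $\tau$ are smooth on $\Gamma$, then there are asymptotically optimal designs with all but $o(n)$ sites lying exactly on the layers $\{z-\varepsilon t_j\ell(z)\nu(z)\}$.*

A time change gives the corresponding result for the Wiener sheet.

**Theorem 2.5.** *Let $U$ be the standard Wiener sheet. Let $G\subset(0,\infty)^d$ be convex or a four-arc domain, and let it satisfy (G) with $\omega=|\nu_1\cdots\nu_d|$. Then statements (i) and (ii) hold with $m=d$ and*
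$$J=\prod_{i:\,\nu_i>0}\partial_i\prod_{i:\,\nu_i<0}\big(x_i^{-1}-\partial_i\big)\,g.$$

**Remark 2.6.** Suppose that $A$ is nonsingular. The criteria $\log\det A-\log\det A_T$ and $\operatorname{tr}(A_T^{-1}-A^{-1})$ are at least $L(T)$, with $M=A^{-1}$ and $M=A^{-2}$ respectively. They are asymptotic to $L(T)$ as it tends to zero. Hence Theorem 2.4 also solves the asymptotic D- and A-optimal design problems.

**Remark 2.7.** In Theorem 2.4 let $\Lambda>0$ and $h=n^{-1/(2m)}$. If only $O(nh)$ sites lie within distance $h$ of $\partial G$, as for a regular grid, then $\liminf n^{1/(2m)}L(T_n)>0$. For a planar sheet, a grid therefore needs at least of the order of $n^{4/3}$ measurements to match $n$ optimally placed ones.

**Remark 2.8.** In case (S), condition (G) excludes faces parallel to an axis, and in particular boxes. We do not know whether (R) holds in case (S) for every smooth domain. Non-integer orders and error-free measurements are not treated.

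## 3. Examples

In each example $p=1$, $M=1$, $g=1$ near $G$, and $\tau$ is constant. The numbers are evaluations of the formulas above.

**Example 3.1.** Let $U$ be the planar Ornstein–Uhlenbeck sheet with $\alpha_1=\alpha_2=1$, and let $G$ be a disc of radius one. Then $J=1$ and $\Lambda=2\mathrm B(3/4,3/4)\,\tau^{1/2}$, where $\mathrm B$ is the beta function. Hence
$$\min L\sim(3\Lambda^4/n)^{1/3}\approx7.34\,(\tau^2/n)^{1/3}.$$
The polar angle $\varphi$ of the sites has limiting density proportional to $|\sin\varphi\cos\varphi|^{1/2}$. Half of the sites follow the circle. The other half follow the curve at depth approximately $4.33\,(\tau^2/n)^{1/3}|\sin\varphi\cos\varphi|^{1/2}$.

**Example 3.2.** For the three-parameter Ornstein–Uhlenbeck sheet with all $\alpha_j=1$ on the unit ball,
$$\Lambda=\tau^{1/3}\int|\nu_1\nu_2\nu_3|^{1/3}dS\approx4.966\,\tau^{1/3},$$
and the smallest loss is approximately $14.4\,(\tau^2/n)^{1/5}$. The first three layers carry $99.8\%$ of the sites.

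**Example 3.3.** The field on $\mathbb R^3$ with covariance $e^{-|x-y|}/(8\pi)$ is of type (I), with $m=2$ and $\alpha=1$. Outside the ball $G=\{|x|\le R\}$ we have $\hat g=e^{R-|x|}(1+R-R^2/|x|)$, so $J=1+2/R$. Thus
$$\min L\sim4\pi(R+2)^2\big(12\pi R^2\tau^2/n\big)^{1/3}.$$
The two layers are the boundary and the concentric sphere at depth $(96\pi R^2\tau^2/n)^{1/3}$.

## A. Appendix

The norm of $\mathcal H$ is equivalent to $\sum_{\gamma\in\mathcal B}\|\partial^\gamma u\|_2$. Here $\mathcal B=\{\gamma:|\gamma|\le m\}$ in case (I), and $\mathcal B=\{\gamma:\gamma_i\le\#\{j:i_j=i\}\text{ for all }i\}$ in case (S). Hence multiplication by a smooth function $\chi$ has norm at most $C\|\chi\|_{C^m}$ on $\mathcal H$ and on its dual.

We regard the dual as a space of distributions, with norm $\|\cdot\|_*$. Pairings and squared norms of vector-valued objects are summed over the components. Put
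$$\zeta=D^*F,\qquad\text{so that}\qquad\zeta(v)=\langle\hat g,v\rangle.$$
By the minimality of $\hat g$, the distribution $\zeta$ is supported in $G$. In the interior of $G$ it equals the bounded function $D^*Dg$.

### A.1 Proof of Proposition 2.1

In cases (a) and (b) there is a smooth family of diffeomorphisms $\Theta_h$ of $\mathbb R^d$, with $\Theta_h-\mathrm{id}=O(h)$ in $C^m$ and $\Theta_h(G^{ch})\subset G$ for some $c>0$.

In (a), take $\Theta_h=\mathrm{id}+hV$, where $V$ is a smooth compactly supported field pointing uniformly into $G$. In (b), take the contraction towards the centre of the ball in the changed coordinates, cut off separately in each coordinate away from $G$. Then the $i$th component of $\Theta_h$ depends only on $x_i$.

In both cases the chain rule produces only derivatives from $\mathcal B$, so $\|u\circ\Theta_h\|\le(1+Ch)\|u\|$. The function $\hat g\circ\Theta_h+g-g\circ\Theta_h$ equals $g$ on $G^{ch}$ and has norm at most $\|\hat g\|+O(h)$. This proves (R).

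For (c) we use Theorem 2.3 of Baran and Sikolya (2011). It expresses $A(G)$ as a sum of values at the four vertices, integrals along the four arcs with respect to the coordinates, and an area integral. The functions involved are fixed quadratic expressions in $g$ and its derivatives.

Move the four arcs outwards by $(\pm h,\pm h)$, and close the gaps by segments of slope $\pm1$. The resulting four-arc domain contains $G^h$, and every term of the formula has changed by $O(h)$.

For (d), the increasing function $s\mapsto\operatorname{tr}A(E^s)$ is differentiable almost everywhere. $\square$

### A.2 Proof of Proposition 2.2

We first show that for every compact $K\subset\Gamma$ and every $R>0$, as $h\downarrow0$,
$$F\big(z-h(t\nu(z)+y)\big)\longrightarrow\begin{cases}F^+(z),&t+\nu(z)\cdot y>0,\\F^-(z),&t+\nu(z)\cdot y<0,\end{cases}\tag{A.1}$$
in $L^2(K\times[-R,R])$, uniformly for $|y|\le1$.

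Inside $G$ we have $F=Dg$, which is smooth. In case (I), the function $g-\hat g$ solves an elliptic equation outside $G$, with smooth right side and zero Dirichlet data. By local boundary regularity (Agmon, 1965, Section 9) it is smooth up to $\Gamma$. This gives (A.1) and the stated form of $J$.

In case (S), fix $z_0\in\Gamma$ and let $s_i=\operatorname{sgn}\nu_i(z_0)$. There is an $a>0$ such that every $x\notin G$ near $z_0$ satisfies $x+y\notin G$ whenever all $s_iy_i\in[0,a]$.

Write $D^*=\prod_iq_i(\partial_i)$. Cutting off a one-sided fundamental solution of $q_i(\partial)$ gives functions $E_i$ and $k_i$, supported in $-s_i[0,a]$, with $k_i$ smooth and $q_i(\partial)E_i=\delta_0-k_i$. At exterior points near $z_0$,
$$\Big(\bigotimes_i(\delta_0-k_i)\Big)*F=\Big(\bigotimes_iE_i\Big)*\zeta=0.$$
Expanding the product shows that there $F$ agrees with a finite sum of functions $u\in L^2(\mathbb R^d)$, each having $\partial_iu\in L^2$ for some $i$.

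Since $\nu_i(z_0)\ne0$, the image of a small patch $V\subset\Gamma$ under $z\mapsto z-h(t\nu+y)$ is a graph over $\{x_i=0\}$, uniformly for small $h$. Therefore
$$\int_V\big|u\big(z-h(t\nu+y)\big)\big|^2dS\le C\big(\|u\|_2^2+\|\partial_iu\|_2^2\big).$$
By the density of smooth functions, these traces converge in $L^2(V)$, uniformly in $t$ and $y$. Unless $|t+\nu\cdot y|\le Ch$, the sign of $t+\nu\cdot y$ determines whether the point lies in $G$. This proves (A.1).

Next we smooth $\zeta$ inwards. As $G$ is Lipschitz, there are finitely many nonnegative $\chi_k\in C_c^\infty$ with sum one near $G$, and smooth probability densities $\rho_k$ supported in the unit ball, such that
$$(G\cap\operatorname{supp}\chi_k)+h\operatorname{supp}\rho_k\subset G$$
for small $h$. The smooth function
$$\zeta_h=\sum_kh^{-d}\rho_k(\cdot/h)*(\chi_k\zeta)\tag{A.2}$$
is then supported in $G$.

For $z\in\Gamma$, let $\pi_z$ be the density of $-\nu(z)\cdot y$ when $y$ has the density $\sum_k\chi_k(z)\rho_k$. It is smooth and supported in $[0,1]$. From $\zeta=D^*F$ we get
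$$h^m\zeta_h(x)=(-1)^m\sum_k\int_{|y|\le1}F(x-hy)\cdot\big[\chi_k(x)D_0(\partial)\rho_k(y)+O(h)\big]dy.$$
Apply (A.1) and integrate by parts in $y$. This gives
$$h^m\zeta_h\big(z-ht\nu(z)\big)\longrightarrow\omega(z)J(z)\,\pi_z^{(m-1)}(t)\qquad\text{in }L^2(K\times[0,1]).\tag{A.3}$$
The left side does not depend on the signs in $D$, so neither does $J$.

To obtain (2.1) near $z_0$, choose $e=\operatorname{sgn}\nu(z_0)$. The inverse of $\alpha_j-e_{i_j}\partial_{i_j}$ integrates along the $i_j$th coordinate ray of sign $e_{i_j}$. Hence $F=(D^*)^{-1}\zeta$ vanishes at every point whose closed orthant of sign $e$ misses $G$. By hypothesis this includes all exterior points near $z_0$. Thus $F^-=0$. Since $D_0(\nu)=\omega$, we get $J=Dg$. $\square$

### A.3 Proof of Theorem 2.3

*Approximation.* For each $\psi\in\mathcal C$ there are $\psi_k\in C_c^\infty(\mathbb R)$ with
$$\sup_{t\ge0}|\psi_k|\le\sup|\psi|,\qquad\psi_k\to\psi\ \text{ in }C^{m-1}_{\rm loc}[0,\infty),\qquad\psi_k^{(m)}\to\psi^{(m)}1_{t>0}\ \text{ in }L^2(\mathbb R).\tag{A.4}$$
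Indeed, extend $\psi$ to the left by its Taylor polynomial of degree $m-1$, and multiply by a cutoff at scale $R$. The squared error in the $m$th derivative is $O(1/R)$ on the left. On the right it is $O\big(R^{1-2m}+\int_R^\infty(\psi^{(m)})^2\big)$, by interpolation on $[R,2R]$. Finally, mollify using values to the right of each point.

*The multiplier.* If $|\psi|\le1$, then $|\psi^{(m-1)}(0)|\le C(1+\|\psi^{(m)}\|_2)$. So a maximizer $\phi$ exists by weak compactness. Small multiples of a suitable function show that $Q(\phi)>0$. By strict concavity $\phi^{(m)}$ is unique, so $\phi$ is unique up to a constant.

Differentiating $Q(\phi(s\,\cdot))$ at $s=1$ and using $Q(\phi)=2m\kappa_m$ gives
$$\phi^{(m-1)}(0)=(2m-1)\kappa_m,\qquad\|\phi^{(m)}\|_2^2=(2m-2)\kappa_m.\tag{A.5}$$
Let $\lambda(\psi)$ be the left side of (2.2). Maximality gives $\lambda(\psi)\le\lambda(\phi)=\kappa_m$ whenever $|\psi|\le1$. By the Riesz theorem and (A.4), $\lambda$ is represented on all of $\mathcal C$ by a signed measure on $[0,\infty)$ of total variation $\kappa_m$, and $\phi\lambda=|\lambda|$.

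This identity fixes the constant in $\phi$ and shows that $|\phi|=1$ on $\operatorname{supp}\lambda$. Hence $\phi'=0$ at all positive points of the support. On $(0,\infty)$ we also have $\lambda=(-1)^{m-1}\phi^{(2m)}$.

Conversely, by concavity, a function $\phi\in\mathcal C$ with $|\phi|\le1$ is the maximizer if its functional $\lambda$ is a finite measure with $\phi\lambda=|\lambda|$.

*(a)* Take $\phi(t)=1-2(1-t/a)_+^3$ with $a=2\sqrt3$. Then $\lambda=(\delta_a-\delta_0)/a$, and the criterion applies.

*(b)* Suppose that $\operatorname{supp}\lambda$ has a largest point $t^*$. Beyond it $\phi$ is a bounded polynomial, hence constant, so $t^*>0$. For $0<t<t^*$,
$$\phi'(t)=\pm\frac1{(2m-2)!}\int_{(t,t^*]}(s-t)^{2m-2}\lambda(ds).$$
The measure $\lambda$ has one sign near $t^*$. So $\phi'\ne0$ immediately to the left of $t^*$, and $t^*$ is isolated in the support. The same formula excludes a largest positive support point below $t^*$. Thus $\operatorname{supp}\lambda\subset\{0,t^*\}$.

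Now take $\psi=t^{m-2}(t-t^*)$ on $[0,t^*]$. For $m\ge3$ it vanishes on the support, whereas $\lambda(\psi)=(m-1)!$. This contradiction shows that the support is unbounded.

At a finite accumulation point of the support, Rolle's theorem would give $\phi'=\dots=\phi^{(m-1)}=0$. Continuing $\phi$ as a constant from there would increase $Q$. So the support is a sequence tending to infinity, and (2.2) follows.

*(c)* Define
$$f_0(s)=c\sum_{k=0}^5\binom5k\frac{(-s)^k}{1+q^k},$$
where $c\approx36.44$ is chosen so that $f_0(1)=-1$. Then $f_0(s)+f_0(qs)=c(1-s)^5$. With $y=q+q^{-1}$,
$$f_0'(1)=-5c\,\frac{q-1}{q+1}\,\frac{(y-2)^2(y+1)(y^2-2y-2)}{y(y-1)(y^2-2)(y^2-y-1)}=0.$$
Hence $f_0(q)=1$ and $f_0'(q)=0$. We have $f_0(1+u)=-1+\sum_{k=2}^5c_ku^k$, with
$$(c_2,c_3,c_4,c_5)\approx(7.029,\,-8.117,\,3.515,\,-0.562).$$
The quadratic $f_0'(1+u)/\big(u(q-1-u)\big)\approx2.81u^2-10.42u+10.84$ has no real zero. So $|f_0|\le1$ on $[1,q]$.

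Put $f=f_0$ on $[1,q]$ and $f(qs)=-f(s)$ for $s\ge1$. Let $a\approx0.4264$ be the positive root of $c_2a^2-c_3a^3+\frac45c_4a^4=2$, and put
$$f(1+u)=-1+c_2u^2+c_3u^3+c_4u^4+\frac{c_4}{5a}u^5,\qquad-a\le u\le0.$$
This piece decreases from $1$ to $-1$, and $f^{(4)}(1-a)=0$. The whole function $f$ is a $C^4$ quintic spline with $f'''\in L^2$.

Set $\phi(t)=f(1-a+t/r)$, where $r^3=12c_4a-6c_3$, so that $r\approx4.055$. Then $\phi'''(0)=-1$ and $\phi^{(4)}(0)=0$. Three integrations by parts give
$$\lambda=\frac{120}{r^5}\Big[\frac{c_4}{5a}\delta_0+\Big(c_5-\frac{c_4}{5a}\Big)\delta_{t_1}+c\sum_{j\ge2}(-1)^jq^{-5(j-1)}\delta_{t_j}\Big],$$
where $t_j=r(a-1+q^{j-1})$ for $j\ge1$. The signs agree with $\phi(t_j)=(-1)^j$, so $\phi$ is the maximizer. The stated values can be read off from $\lambda$. $\square$

### A.4 Proof of Theorem 2.4

Replacing $g$ by $M^{1/2}g$, we may assume that $M$ is the identity. Put $L_*=(2m-1)\beta_*^2$, which is the right side of (2.4).

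**Step 1. Reduction to a convex problem.** Apply the identity $u^\top\Sigma^{-1}u=\max_a(2a^\top u-a^\top\Sigma a)$ to the covariance matrix $\Sigma$ of (1.2). This gives
$$L(T)=\min_{a_j\in\mathbb R^p}\Big\{\Big\|\zeta-\sum_ja_j\delta_{x_j}\Big\|_*^2+\sum_j\tau(x_j)^2|a_j|^2\Big\}.\tag{A.6}$$
Completing squares, we get for every $v\in\mathcal H^p$
$$L(T)\ge2\zeta(v)-\|v\|^2-\sum_j|v(x_j)|^2/\tau(x_j)^2.\tag{A.7}$$

For an $\mathbb R^p$-valued measure $\mu$ on $G$, write $|\mu|_\tau=\int\tau\,d|\mu|$. For a continuous functional $f$ on $\mathcal H^p$, define
$$N_n(f)^2=\min_\mu\big\{\|f-\mu\|_*^2+|\mu|_\tau^2/n\big\}.$$
The minimum is attained by weak compactness. Let $v$ represent $f-\mu$ for a minimizer $\mu$. Adding a small point mass to $\mu$ shows that $|v|\le\tau|\mu|_\tau/n$ on $G$. Rescaling $\mu$ shows that $\mu(v)=|\mu|_\tau^2/n$. With $\beta=\varepsilon^{m-1}|\mu|_\tau$, these facts give
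$$N_n(f)^2=f(v)=\|v\|^2+\varepsilon\beta^2,\qquad|v|\le\beta\varepsilon^m\tau\ \text{ on }G.\tag{A.8}$$

**Lemma A.1.** *For every $\mu$ there are $n$ sites, in any prescribed Borel set carrying $\mu$, and vectors $a_j$ such that*
$$\sum_j\tau(x_j)^2|a_j|^2=\frac{|\mu|_\tau^2}n,\qquad\Big\|\mu-\sum_ja_j\delta_{x_j}\Big\|_*^2\le o(1)\,\frac{|\mu|_\tau^2}n.$$
*The term $o(1)$ is uniform in $\mu$.*

*Proof.* Let $\mu\ne0$. Put $\pi=\tau|\mu|/|\mu|_\tau$ and $X(x)=\frac{d\mu}{d|\mu|}(x)\,\delta_x/\tau(x)$, so that $\mu=|\mu|_\tau\int X\,d\pi$. The covariance of $U$ is continuous, so $X$ takes values in a fixed compact subset of the dual space. Partition this set into $k=k(s)$ pieces of diameter at most $s$.

We can write $\pi=n^{-1}\sum_j\pi_j$ with probability measures $\pi_j$, all but at most $k$ of which are carried by the preimage of a single piece. To do so, use $\lfloor nu\rfloor$ copies of the conditional law on each preimage of mass $u$, and divide the remainder equally.

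For independent $x_j\sim\pi_j$,
$$\mathsf E\Big\|\frac1n\sum_jX(x_j)-\int X\,d\pi\Big\|_*^2\le\frac{ns^2+Ck}{n^2}.$$
Choose a realization satisfying this bound, and set $a_j\delta_{x_j}=|\mu|_\tau X(x_j)/n$. Then let $s\to0$ slowly. $\square$

By (A.6) and Lemma A.1,
$$\min_TL(T)\le(1+o(1))N_n(\zeta)^2.\tag{A.9}$$

**Step 2. Regularity of $\zeta$.** Let $\Pi_E$ be the orthogonal projection of $\mathcal H$ onto the closed span of the kernels at the points of $E$, so that $\hat g=\Pi_Gg$. Let $h=|y|$. Stationarity and the smoothness of $g$ give $\|\hat g(\cdot-y)-\Pi_{G+y}g\|=O(h)$.

Both $G$ and $G+y$ lie in $G^h$. By (R) and the Pythagorean theorem, both $\Pi_Gg$ and $\Pi_{G+y}g$ are therefore within $O(h^{1/2})$ of $\Pi_{G^h}g$. Thus
$$\|F(\cdot-y)-F\|_2^2=\|\zeta(\cdot-y)-\zeta\|_*^2\le C|y|.\tag{A.10}$$
Together with (A.1), this gives $\int_K|F^+-F^-|^2|\nu_i|\,dS\le C$ for every $i$ and every compact $K\subset\Gamma$. Hence $J\in L^2(\Gamma)$ and $\Lambda<\infty$.

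The bound (A.10) passes to each $\chi_k\zeta$. Averaging it over $|y|\le1/R$ yields
$$\int_{|\xi|\ge R}|\widehat{\chi_k\zeta}|^2P^{-1}\,d\xi\le C/R.$$
Use $P\le C(1+|\xi|)^{2m}$ and sum over dyadic shells. For the functions (A.2) we obtain
$$\|\zeta-\zeta_h\|_*^2\le Ch,\qquad\|\zeta_h\|_2^2\le C\sum_{j\ge0}\frac{2^{j(2m-1)}}{(1+2^jh)^{2m}}\le Ch^{1-2m}.\tag{A.11}$$

Outside $(\partial G)^h$, the functions $\zeta_h$ are uniformly bounded. Since the boundary is Lipschitz, every closed $E\subset\partial G$ satisfies
$$\limsup_{h\to0}h^{-1}\operatorname{vol}(E^h)\le C\,S(E).\tag{A.12}$$
Hence $\|\zeta_h\|_1\le Ch^{1-m}$, and
$$|\zeta(v)|\le C\big(h^{1/2}\|v\|+h^{1-m}\sup_G|v|\big).\tag{A.13}$$

**Step 3. The boundary limit.** For functions of $(z,t)$, superscripts in parentheses denote derivatives in $t$. Put
$$b=(-1)^{m-1}\omega J,\qquad B(\Phi)=\int_\Gamma b\cdot\Phi^{(m-1)}(z,0)\,dS,\qquad\mathcal E(\Phi)=2B(\Phi)-\|\omega\Phi^{(m)}\|_2^2.$$
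The last norm is taken over $\Gamma\times\mathbb R$. If $\Phi$ is defined only for $t\ge0$, we extend $\Phi^{(m)}$ by zero.

**Lemma A.2.** *Let $\varepsilon\to0$ along any sequence, and suppose that $\|v_\varepsilon\|^2=O(\varepsilon)$ and $\sup_G|v_\varepsilon|=O(\varepsilon^m)$. Put*
$$\Phi_\varepsilon(z,t)=\varepsilon^{-m}v_\varepsilon(z-\varepsilon t\nu),\qquad H_\varepsilon(z,t)=(Dv_\varepsilon)(z-\varepsilon t\nu).$$
*Along a subsequence these converge weakly in $L^2_{\rm loc}$, to a bounded $\Phi$ on $\Gamma\times[0,\infty)$ and to some $H$ on $\Gamma\times\mathbb R$. Moreover,*
$$\|H\|_2^2\le\liminf\varepsilon^{-1}\|v_\varepsilon\|^2,\qquad H=(-1)^mD_0(\nu)\Phi^{(m)}\ \text{ for }t>0,\qquad\varepsilon^{-1}\zeta(v_\varepsilon)\to B(\Phi).$$

*Proof.* On compact sets, $(z,t)\mapsto z-\varepsilon t\nu$ is a diffeomorphism for small $\varepsilon$, with Jacobian $\varepsilon(1+O(\varepsilon))$. This gives the weak limits and the bound on $H$. The chain rule gives
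$$H_\varepsilon=(-1)^mD_0(\nu)\Phi_\varepsilon^{(m)}+\varepsilon R_\varepsilon\Phi_\varepsilon,\tag{A.14}$$
where $R_\varepsilon$ is a differential operator of order at most $m$ with coefficients bounded in $C^\infty_{\rm loc}$. Passing to distributional limits identifies $H$.

In particular, $\Phi(z,\cdot)\in\mathcal C^p$ for almost every $z$. Since $J\in L^2$, the integral $B(\Phi)$ converges absolutely.

Fix $s>0$ and put $h=s\varepsilon$. By (A.11), replacing $\zeta$ by $\zeta_h$ changes $\varepsilon^{-1}\zeta(v_\varepsilon)$ by $O(\sqrt s)$. Take a compact $K\subset\Gamma$, and let $E$ be the closure of $\partial G\setminus K$. We split $\varepsilon^{-1}\int_G\zeta_h\cdot v_\varepsilon$ into three parts.

- Points outside $(\partial G)^h$ contribute $O(\varepsilon^{m-1})=o(1)$.
- Consider the points $z-ht\nu$ with $z\in K$ and $0\le t\le1$. By the strong convergence (A.3), their contribution tends to
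$$s^{1-m}\int_K\int_0^1\pi_z^{(m-1)}(t)\,\omega J\cdot\Phi(z,st)\,dt\,dS=\int_K\int_0^1\pi_z(t)\,b\cdot\Phi^{(m-1)}(z,st)\,dt\,dS.$$
- The remaining points lie in $E^h$. By (A.11) and (A.12), they contribute at most $Cs^{1-m}S(E)^{1/2}+o(1)$.

Replacing $st$ by $0$ in the last displayed integral changes it by at most $\sqrt s\,\|J\|_2\|\omega\Phi^{(m)}\|_2$. Let the interiors of the sets $K$ exhaust $\Gamma$, so that $S(E)\to0$. Then let $s\to0$. $\square$

For $\Psi\in C_c^\infty(\Gamma\times\mathbb R,\mathbb R^p)$, define the test function $v_\varepsilon^\Psi$ by $v_\varepsilon^\Psi(z-\varepsilon t\nu)=\varepsilon^m\Psi(z,t)$, extended by zero. By (A.14) and the lemma,
$$\varepsilon^{-1}\|v_\varepsilon^\Psi\|^2\to\|\omega\Psi^{(m)}\|_2^2,\qquad\varepsilon^{-1}\zeta(v_\varepsilon^\Psi)\to B(\Psi).\tag{A.15}$$

**Step 4. The upper bound.** Take $v_\varepsilon$ and $\beta_\varepsilon$ from (A.8) with $f=\zeta$. By (A.13) with $h=\varepsilon$,
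$$\varepsilon^{-1}\|v_\varepsilon\|^2+\beta_\varepsilon^2\le C\big(\varepsilon^{-1/2}\|v_\varepsilon\|+\beta_\varepsilon\big).$$
So both terms are bounded, and Lemma A.2 applies. By (A.8),
$$N_n(\zeta)^2=2\zeta(v_\varepsilon)-\|v_\varepsilon\|^2-\varepsilon\beta_\varepsilon^2.$$
Passing to a suitable subsequence, we obtain
$$\limsup\varepsilon^{-1}N_n(\zeta)^2\le\mathcal E(\Phi)-\beta^2$$
for some $\beta\ge0$ and some $\Phi$ with $|\Phi(z,t)|\le\beta\tau(z)$.

We bound $\mathcal E$ separately for each $z$. If $\beta=0$ or $J(z)=0$, the contribution is nonpositive. Otherwise, discard the components of $\Phi$ orthogonal to $b$, and write the remaining one as $\beta\tau\,\psi(t/l)$, where $l^m=\beta\tau\omega/|J|$ and $|\psi|\le1$. Its contribution is $|J|^2l\,Q(\psi)\le2m\kappa_m|J|^2l$. Hence
$$\mathcal E(\Phi)-\beta^2\le2m\kappa_m\Lambda\beta^{1/m}-\beta^2\le L_*.\tag{A.16}$$
With (A.9), this proves the upper bound in (2.4). It also settles the case $\Lambda=0$, so assume $\Lambda>0$ from now on.

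**Step 5. The lower bound and the limiting design.** Equality holds in (A.16) for $\beta=\beta_*$ and
$$\Phi_*(z,t)=\beta_*\tau(z)\,\frac{b(z)}{|b(z)|}\,\phi\big(t/\ell(z)\big),$$
with $\Phi_*=0$ where $J=0$. There are $\Psi_k\in C_c^\infty(\Gamma\times\mathbb R,\mathbb R^p)$ such that
$$|\Psi_k|\le\beta_*\tau\ \text{ for }t\ge0,\qquad B(\Psi_k)\to B(\Phi_*),\qquad d_k:=\|\omega(\Psi_k^{(m)}-\Phi_*^{(m)})\|_2\to0.\tag{A.17}$$
To construct them, first restrict $z$ to a large compact set on which $\ell$ is bounded above and away from zero. Next approximate $\phi$ by (A.4). Finally approximate the amplitude and $\ell$ boundedly and almost everywhere by smooth functions obeying the same bounds.

Let $T_n$ be any designs. Along any subsequence, pass to a further one on which the empirical measures in (ii) have a vague limit $\xi$ on $\Gamma\times[0,\infty)$. Its mass is at most one. Since $n\varepsilon^{2m-1}=1$, formulas (A.7) and (A.15) give
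$$\liminf\varepsilon^{-1}L(T_n)\ge\mathcal E(\Psi)-\int|\Psi|^2\tau^{-2}\,d\xi\tag{A.18}$$
for every smooth compactly supported $\Psi$. Taking $\Psi=\Psi_k$ and letting $k\to\infty$ gives the lower bound $\mathcal E(\Phi_*)-\beta_*^2=L_*$. This proves (i).

Apply (2.2) for each $z$, after rescaling $t$ by $\ell(z)$. For bounded $\Psi$ with $\omega\Psi^{(m)}\in L^2$ we get
$$B(\Psi)-\iint\omega^2\,\Phi_*^{(m)}\cdot\Psi^{(m)}\,dt\,dS=\mu_*(\Psi),\tag{A.19}$$
where
$$\mu_*(dz,dt)=\frac{\kappa_m|J|^2\ell}{\beta_*\tau}\,\frac b{|b|}\,S(dz)\sum_jw_j\phi(t_j)\,\delta_{\ell(z)t_j}(dt).$$
By (2.3) and (2.5), $\tau|\mu_*|=\beta_*\xi_*$.

Now suppose that $T_n$ is asymptotically optimal. Insert $\Psi_k+s\Psi$, with $s>0$, into (A.18), and let $k\to\infty$. By (A.17) and (A.19),
$$L_*\ge L_*+2s\Big(\mu_*(\Psi)-\beta_*\int|\Psi|\tau^{-1}d\xi\Big)-O(s^2).$$
Letting $s\downarrow0$ shows that the bracket is nonpositive for every $\Psi$. Thus $\tau|\mu_*|\le\beta_*\xi$, that is, $\xi_*\le\xi$.

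Since $\xi_*$ has mass one, $\xi=\xi_*$. Vague convergence to a probability measure is weak convergence, so (ii) follows.

**Step 6. Designs on the layers.** Assume that $J$ and $\tau$ are smooth on $\Gamma$. Let $\mu_n^*$ be the image of $\varepsilon^{1-m}\mu_*$ under $(z,t)\mapsto z-\varepsilon t\nu$, restricted to $G$. It is carried by the layers, and $|\mu_n^*|_\tau^2/n\le(\beta_*^2+o(1))\varepsilon$.

We claim that, in the setting of Lemma A.2,
$$\varepsilon^{-1}\mu_n^*(v_\varepsilon)\to\mu_*(\Phi).\tag{A.20}$$
The measure $\mu_*$ is finite, and $\varepsilon^{-m}v_\varepsilon$ is bounded on $G$. It therefore suffices to prove pointwise convergence of the continuous functions
$$V_\varepsilon(u)=\int_\Gamma a(z)\cdot\Phi_\varepsilon\big(z,\ell(z)u\big)\,dS,\qquad a\in C_c^\infty(\{J\ne0\},\mathbb R^p),$$
to the same expression with $\Phi$.

Write (A.14) in the coordinates $(z,u)$, and solve it for the $m$th derivative in $u$. Integrate against $a$, moving all derivatives in $z$ off $\Phi_\varepsilon$. On every interval $(0,R)$ this gives $V_\varepsilon^{(m)}=\sum_{j<m}W_{j,\varepsilon}^{(j)}$, with $W_{j,\varepsilon}$ bounded in $L^2$.

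Thus $V_\varepsilon$ is the sum of a function bounded in $H^1(0,R)$ and a polynomial of degree less than $m$. The polynomial is bounded because $V_\varepsilon$ is. So the weak convergence of $V_\varepsilon$ is uniform on $[0,R]$, which proves (A.20).

Put $f_n=\zeta-\mu_n^*-\langle v_\varepsilon^{\Psi_k},\cdot\rangle$. By (A.8), we have $\varepsilon^{-1/2}N_n(f_n)=\varepsilon^{-1}f_n(v_\varepsilon)$ for some $v_\varepsilon$ with $\|v_\varepsilon\|^2\le\varepsilon$ and $|v_\varepsilon|\le\varepsilon^m\tau$ on $G$. By Lemma A.2, (A.19) and (A.20), every limit point of this quantity has the form
$$(-1)^m\iint D_0(\nu)\big(\Phi_*^{(m)}-\Psi_k^{(m)}\big)\cdot H\,dt\,dS,\qquad\|H\|_2\le1,$$
and so is at most $d_k$.

Given $s\in(0,1)$, choose $k$ with $d_k<s$. For large $n$ there is then a measure $\mu'$ on $G$ with
$$\|f_n-\mu'\|_*^2+|\mu'|_\tau^2/n\le s^2\varepsilon.$$
Apply Lemma A.1 to $\mu'$ with $\lceil sn\rceil$ sites, and to $\mu_n^*$ with the remaining sites. By (A.5), $\|\omega\Phi_*^{(m)}\|_2^2=(2m-2)\beta_*^2$. So (A.6) yields
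$$\limsup\varepsilon^{-1}L(T_n)\le\big(\sqrt{2m-2}\,\beta_*+2s\big)^2+\frac{\beta_*^2}{1-s}+s.$$
The right side tends to $L_*$ as $s\to0$. A diagonal choice proves (iii). $\square$

*Proof of Remark 2.7.* Choose $\Psi$ supported in $|t|<1$ with $B(\Psi)>0$. Use $v=sv_h^\Psi$ in (A.7), with $h=n^{-1/(2m)}$. The sum over the sites is $O(s^2nh^{2m+1})=O(s^2h)$. By (A.15),
$$\liminf h^{-1}L(T_n)\ge2sB(\Psi)-Cs^2,$$
which is positive for small $s>0$. $\square$

### A.5 Proof of Theorem 2.5

Put $x_i=e^{2\tilde x_i}$ and $c=\prod_i(2x_i)^{-1/2}$. As a function of $\tilde x$, the field $cU(x)$ is the Ornstein–Uhlenbeck sheet with all $\alpha_j=1$. Multiplying the observations by $c$ preserves the information, and replaces $g$ and $\tau$ by $cg$ and $c\tau$.

The transformed domain satisfies (G) and the orthant condition of Proposition 2.2. It satisfies (R) by Proposition 2.1(b) or (c). So Theorem 2.4 applies to it.

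Marking the transformed quantities by tildes, formula (2.1) and the change of variables give
$$\tilde J=J/c,\qquad d\tilde x=c^2dx,\qquad\tilde\omega^{1/d}d\tilde S=c^{2-2/d}\omega^{1/d}dS.$$
Hence the measure $|J|_M^{2-1/d}(\tau\omega)^{1/d}dS$ is invariant, which proves (i).

These identities also give $\tilde\ell\,d\tilde S=c^2\ell\,dS$. This is the first-order transformation law for the thickness of a boundary layer, since volumes are multiplied by $c^2$. Statement (ii) follows. $\square$
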